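# Dynamics on the Balance Manifold of Strongly Coupled Networks: A Critical Coupling and an Anomalous Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the coupling strength $\gamma$ of a stochastic network diverges with its size $n$, the network is expected to stay near a manifold of balanced states. Quiñinao and Touboul cast this as a double-limit problem and left open the dynamics on the manifold. We determine these dynamics for multi-population networks on the $d$-torus with equal noise intensities and a convolution kernel whose Fourier coefficients decay like $|k|^{1-m}$, $m>2d+2$. The interaction need not be reciprocal. Balance then consists of infinitely many constraints, with no spectral gap.

Suppose that $\gamma^{(d+1)/m}/n\to\lambda<\infty$. We prove propagation of chaos toward a constrained McKean–Vlasov equation, for prepared initial data and as long as that equation has a smooth, linearly stable solution. For $\lambda=0$ the limit is the one obtained by sending $n\to\infty$ first. For $\lambda>0$ it contains an additional, explicit flux created by fluctuations. In an excitatory–inhibitory example, valid for all times, this flux turns a linear equation into one of Burgers type. The threshold is therefore sharp within this class of networks. Collapse from macroscopically unbalanced data is not addressed.

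## 1. Introduction

Mean-field descriptions of large networks rest on a normalization: each of $n$ agents acts on the others with a weight of order $1/n$. Van Vreeswijk and Sompolinsky [19] argued that cortical synapses are much stronger, and that activity adjusts until excitation and inhibition cancel. Measurements in cultured networks support weights of order $n^{-1/2}$ [2].

Quiñinao and Touboul [17] placed this idea in a general setting, with weights $\gamma(n)/n$ and $\gamma(n)\to\infty$. They conjectured that the network is confined to a *balance manifold* $\mathcal B$, the set of distributions producing no net input, whenever $\mathcal B$ is attractive. They proved a concentration result for a one-dimensional separable model by sending $n\to\infty$ first and $\gamma\to\infty$ afterwards, which they call method M1. Two questions remain. How does the network move on $\mathcal B$? Does M1 give the right answer when $n$ and $\gamma$ grow together?

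Earlier answers rely on a uniform rate of attraction. This is the case for electrical coupling [16, 3], and for Katzenberger's finite-dimensional theory [11]. The closest results are those of MacLaurin and Vilanova [12, 13]. They obtain the limit for $\gamma=\sqrt n$, starting on the manifold, when balance amounts to finitely many stable constraints. For a kernel of infinite rank, a balanced state with a density satisfies infinitely many constraints, and their relaxation rates accumulate at zero. Even without noise, local convergence to such a state was proved only recently, for one population with a gradient interaction [4].

Related limits occur in plasma physics. Quasi-neutral limits of drift–diffusion equations are studied in [8]. Joint limits for Newtonian particles with reciprocal forces are obtained in [9, 18] by modulated energies, with an optimal threshold in [18]. Excitatory–inhibitory networks have no such energy.

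We answer both questions for a class of infinite-rank, nonreciprocal networks on the torus, with prepared initial data and along smooth stable solutions of the limit equation. Method M1 is correct for $\gamma\ll n^{m/(d+1)}$, where $m$ measures the smoothness of the kernel. At the critical scaling the network remains balanced, but in general follows a different equation. The motion on $\mathcal B$ thus depends on the path taken in the double limit.

Section 2 introduces the model and the limit equation, and Section 3 works out an example. Section 4 explains the threshold heuristically. Section 5 states the theorems, which are proved in Appendices A–C.

## 2. Mathematical framework and limit equation

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with frequencies $k\in2\pi\mathbb Z^d$. We consider $P$ populations of $n$ agents:

$$
dx^{p,i}_t=(f_p+U^n_p)(t,x^{p,i}_t)\,dt+\sqrt2\,dB^{p,i}_t,\qquad
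U^n_p=\gamma\sum_{q=1}^P g_{pq}\,b*(\mu^n_q-h_q). \tag{1}
$$

Here $\mu^n_q=\frac1n\sum_i\delta_{x^{q,i}}$, and the Brownian motions are independent of each other and of the initial data. The $f_p=f_p(x)$ are smooth vector fields, $g$ is a real matrix, and the $h_q$ are smooth probability densities encoding an external drive. This is the model of [17] on the torus, with $b_{p,q}(x,y)=b(x-y)-b*h_q(x)$. As there, the sum includes the agent itself.

**Hypothesis on the kernel.** The kernel $b:\mathbb T^d\to\mathbb R^d$ has mean zero, and $\hat b(k)=\beta(k)+\beta_1(k)$ for $k\ne0$. The function $\beta$ is smooth on $\mathbb R^d\setminus\{0\}$ and homogeneous of degree $1-m$, with $m>2d+2$. The remainder satisfies $|\partial^\alpha\beta_1(k)|\le C_\alpha|k|^{-m-|\alpha|}$ for $|k|\ge1$.

A smooth positive profile $\rho=(\rho_p)$ is *balanced* if $g(\rho-h)=0$. It then belongs to $\mathcal B$. Put

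$$
\Theta(k)=\mathrm ik\cdot\beta(k),\qquad \kappa(r)=g\operatorname{diag}(r)\big|_{\operatorname{Ran}g},\qquad A_\rho\zeta=\nabla\cdot\big(\kappa(\rho)\,b*\zeta\big).
$$

The operator $A_\rho$ acts on mean-zero functions with values in the complexification of $\operatorname{Ran}g$. Linearizing the strong interaction alone gives $\partial_t\zeta=-\gamma A_\rho\zeta$ for the imbalance $\zeta$. We call $\rho$ *stable* if:

- **(S1)** for all $x$ and all $k\neq0$, the eigenvalues of $\Theta(k)\kappa(\rho(x))$ have positive real part;
- **(S2)** the equation $(z+A_\rho)\zeta=0$ has no nonzero smooth solution with $\operatorname{Re}z\ge0$.

Condition (S2) is the analogue of the Jacobian condition of [13]. Since $A_\rho$ is compact, it provides no spectral gap.

For $r$ satisfying (S1) and $\xi\ne0$, define

$$
\mathcal A_r(\xi)=\mathrm{Id}+|\xi|^{-2}\Theta(\xi)\operatorname{diag}(r)g,\qquad
\Sigma_r(\xi)=2\int_0^\infty e^{-t\mathcal A_r}\operatorname{diag}(r)\,e^{-t\mathcal A_r^*}\,dt,
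$$

and the *anomalous flux*

$$
J_p(r)=\int_{\mathbb R^d}\beta(\xi)\,\big(g\Sigma_r(\xi)\big)_{pp}\,\frac{d\xi}{(2\pi)^d}. \tag{2}
$$

Expanding the exponential gives, for $y\in\mathbb C$,

$$
e^{-y\operatorname{diag}(r)g}=\mathrm{Id}+\operatorname{diag}(r)\,\kappa^{-1}(e^{-y\kappa}-\mathrm{Id})\,g. \tag{3}
$$

Hence $|e^{-t\mathcal A_r}|\le Ce^{-t}$ and $|ge^{-t\mathcal A_r}|\le Ce^{-t(1+c|\xi|^{-m})}$. It follows that $|g\Sigma_r|\le C\min(1,|\xi|^m)$, so (2) converges. It defines a smooth real function of $r$.

The limit equation, with parameter $\lambda\geq0$, is

$$
\partial_t\rho_p+\nabla\cdot\big(\rho_p(f_p+u_p)+\lambda J_p(\rho)\big)=\Delta\rho_p,\qquad g(\rho-h)=0,\qquad u=b*g\pi. \tag{4}
$$

The mean-zero field $\pi$ is a Lagrange multiplier. Applying $g$ to the first equation gives

$$
A_\rho(g\pi)=\Delta gh-g\nabla\cdot(\rho f+\lambda J(\rho)). \tag{5}
$$

At a stable profile $A_\rho$ is invertible on smooth functions (Lemma A.1). Thus (5) determines $u$, and (4) is a closed equation for $\rho$.

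Finally, let $K=\gamma^{1/m}$. Let $\Delta_j$, $j\ge0$, be the Littlewood–Paley blocks, and $z_j=2^j/K$. The initial data are *prepared* if, for some $C$ and with probability tending to one,

$$
\|\Delta_j(\mu^n(0)-\rho(0))\|_\infty\le CK^{-2/3}\min(z_j^{m/2},z_j^d)\quad\text{for all }j. \tag{6}
$$

We check in Appendix C.3 that prepared data exist whenever $K^{d+1}=O(n)$. Independent samples of $\rho(0)$ are prepared when $\gamma\le n^{3/4}$, which includes $\gamma=\sqrt n$.

## 3. A network with excitatory and inhibitory populations

Take two populations $E$ and $I$, with $h_E=h_I=1$ and

$$
g=\begin{pmatrix}g_E&-g_E\\ g_I&-g_I\end{pmatrix},\qquad \hat b(k)=|k|^{1-m}\Big(\mathrm i\frac k{|k|}-e\Big),
$$

where $0<g_E<g_I$ and $e\in\mathbb R^d$. The network obeys Dale's law and is dominated by inhibition. The term in $e$ is an even component of $b$; for $d=1$ it plays the role of a phase lag. Balance means $\rho_E=\rho_I$, which is a manifold of infinite dimension and infinite codimension.

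Put $\bar g=g_I-g_E$ and $\bar f=(g_If_E-g_Ef_I)/\bar g$.

**Proposition 3.1.** *Assume $\nabla\cdot\bar f=0$. Let $\varrho_0$ be a smooth probability density with $|e|^2\max\varrho_0<\min\varrho_0$. For every $\lambda\ge0$, equation (4) has a global smooth stable solution $\rho_E=\rho_I=\varrho$, where*

$$
\partial_t\varrho+\nabla\cdot\big(\varrho\bar f-\lambda C_*\,\varrho^{(d+1)/m}e\big)=\Delta\varrho,\qquad\varrho(0)=\varrho_0, \tag{7}
$$

$$
C_*=2g_Eg_I\,\bar g^{\frac{d+1}m-2}\int_{\mathbb R^d}\frac{|\xi|}{1+|\xi|^m}\,\frac{d\xi}{(2\pi)^d}.
$$

*Proof.* The row vector $c=(1,-1)$ satisfies
$$c\mathcal A_r=\big(1+\bar g\varrho|\xi|^{-m}(1+\mathrm ie\cdot\xi/|\xi|)\big)c$$
at $r=(\varrho,\varrho)$. Hence $c\Sigma_rc^T=2\varrho/(1+\bar g\varrho|\xi|^{-m})$, and

$$
\frac{J_E}{g_E}-\frac{J_I}{g_I}=\int\beta\;c\Sigma_rc^T\,\frac{d\xi}{(2\pi)^d}=-2\varrho\,e\int\frac{|\xi|}{|\xi|^m+\bar g\varrho}\,\frac{d\xi}{(2\pi)^d}.
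$$

Since $u_E/g_E=u_I/g_I$, a combination of the two equations in (4) eliminates $u$ and gives (7). By the maximum principle, (7) has a global smooth solution with values in $[\min\varrho_0,\max\varrho_0]$.

Here $\kappa=-\bar g\varrho$, so (S1) holds. Suppose that $(z+A_\rho)\zeta=0$, and identify $\zeta$ with a scalar function. Put $\psi=|D|^{1-m}\zeta$ and $\mathcal R=\nabla|D|^{-1}$. Pairing the equation with $|D|^{-1}\psi$ gives

$$
z\,\big\||D|^{-m/2}\zeta\big\|_2^2+\bar g\int\varrho\,(\mathcal R\psi-e\psi)\cdot\overline{\mathcal R\psi}=0.
$$

The real part of the integral is at least
$$\|\sqrt\varrho\,\mathcal R\psi\|_2\,\big(\sqrt{\min\varrho}-|e|\sqrt{\max\varrho}\big)\|\psi\|_2.$$
This proves (S2). Finally (5) defines $g\pi$, and (5) and (7) together are equivalent to (4). ∎

## 4. A viewpoint on the double limit

This section is heuristic. At frequency $k$, the interaction removes an imbalance at rate $\gamma|k|^{2-m}$, while diffusion acts at rate $|k|^2$. The two rates agree at $|k|=K$. The network therefore enforces about $K^d$ constraints.

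At scale $1/K$, the density fluctuates by $(K^d/n)^{1/2}$, and the resulting input is $K$ times larger. Both fluctuations average to zero, but they are correlated. Their product is a flux of order $K^{d+1}/n$, and (2) is its mean in the linearized system. Method M1 misses this flux because it removes the fluctuations first.

Similar computations with the linearized Dean–Kawasaki equation are used for electrolytes [6]. Correction terms created by small scales also appear in approximations of stochastic PDEs [10].

## 5. Theoretical results

**Theorem 5.1.** *Assume the hypothesis on the kernel. Let $n\to\infty$ and $\gamma\to\infty$ with*
$$\gamma^{(d+1)/m}/n\to\lambda\in[0,\infty).$$
*Let $(\rho,\pi)$ be a smooth solution of (4) on $[0,T]$ such that each $\rho_p(t)$ is a positive probability density and each $\rho(t)$ is stable. Assume that the initial data are prepared. Then the following hold in probability.*

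1. *$\sup_{t\le T}W_1(\mu^n_p(t),\rho_p(t))\to0$ for each $p$, where $W_1$ is the Wasserstein distance.*
2. *$U^n\to u$ in the sense of distributions on $(0,T)\times\mathbb T^d$.*
3. *The empirical law of the trajectories in population $p$ converges weakly, on $L^1([0,T];\mathbb T^d)$, to the law of*

$$
d\bar x_t=\Big(f_p+u_p+\lambda\frac{J_p(\rho)}{\rho_p}\Big)(t,\bar x_t)\,dt+\sqrt2\,dB_t,\qquad\bar x_0\sim\rho_p(0). \tag{8}
$$

By parts 2 and 3, the mean input along a trajectory can differ from the limit of the input field.

**Theorem 5.2.** *Assume the hypothesis on the kernel.*

1. *Let $(\rho,\pi)$ be as in Theorem 5.1, with $\lambda=0$. The solution of the mean-field equation associated with (1), started from $\rho(0)$, converges to $\rho$ as $\gamma\to\infty$, in $W_1$ and uniformly on $[0,T]$. Method M1 thus gives the joint limit, for prepared data, whenever $\gamma\ll n^{m/(d+1)}$.*
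2. *In the setting of Proposition 3.1, assume $e\cdot\nabla\varrho_0\not\equiv0$. For prepared data and any $T>0$, the joint limit exists and is balanced for every $\lambda\in[0,\infty)$. Distinct values of $\lambda$ give distinct limits. In particular, M1 gives the wrong limit for every $\lambda>0$.*

The proof has three steps.

- Appendix A shows that the input responds to a forcing with a bound independent of $\gamma$. This replaces the spectral gap.
- Appendix B constructs the linear fluctuations and identifies their product with $\lambda J(\rho)$.
- Appendix C controls the remainder by a contraction.

Subtracting the linear fluctuations follows Da Prato and Debussche [5]. Evaluating constant-coefficient solutions at a varying parameter follows Otto and Weber [15]. The corrector $\pi/\gamma$ comes from quasi-neutral limits [9, 18].

## 6. Discussion and conclusion

For these networks, the balance condition does not determine the macroscopic dynamics. It is compatible with a one-parameter family of limit equations, and the relation between $\gamma$ and $n$ selects one of them.

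The critical coupling is larger than $n^2$. For the scalings $\gamma=\sqrt n$ and $\gamma=n$ simulated in [17], the theorem gives the equation with $\lambda=0$. The anomalous drift marks the limit of validity of M1, and we do not propose it as a feature of cortex.

Three questions remain open. We do not prove collapse from macroscopically unbalanced data. We do not treat $\lambda=\infty$. Finally, if $\beta$ is odd then $J=0$, and M1 may remain valid beyond our threshold.

## Appendix A. A priori bounds for the linearized network

### A.1. Notation and spaces

Products of population-indexed quantities are componentwise. We extend $\rho$ to $t\in\mathbb R$ by constants, so that its spatial derivatives are Lipschitz in time. We extend $\pi$ and $v=f+u$ smoothly, with compact support in time. Put $\mathsf BY=\gamma\,b*gY$, $\langle z\rangle=1+z$, and

$$
\chi_j=\langle z_j\rangle^{-m},\qquad\nu_j=4^j+\gamma2^{(2-m)j},\qquad\phi_j(x)=2^{jd}(1+2^j|x|)^{-d-2}.
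$$

Note that $\gamma2^{(2-m)j}\simeq\chi_j\nu_j$. Fix

$$
s=\tfrac m2-1>d,\quad 0<\epsilon<\min\Big(\frac1{6m},\frac{s-d}3\Big),\quad a=\tfrac12-\epsilon,\quad\vartheta=1-4\epsilon,\quad\ell=\frac{d+2}\epsilon .
$$

We write $y_j=\Delta_jy$, and $\mathsf T_i$, $i\ge0$, for the Littlewood–Paley blocks in time. With Lebesgue norms on $\mathbb R\times\mathbb T^d$, set

$$
\|y\|_{\sigma,\ell'}=\Big\|\sum_{2^j\le K}y_j\Big\|_{\ell'}+\sup_{2^j>K}z_j^\sigma\|y_j\|_{\ell'},\qquad
[y]_{a',\sigma}=\sum_i2^{a'i}\|\mathsf T_iy\|_{\sigma,2\ell}.
$$

At a fixed time, put $|y|_*=\sup_j2^{\epsilon j}\langle z_j\rangle^{-s}\|y_j\|_\infty$. We use the following norms.

| | index 0 | index 1 |
|---|---|---|
| densities $\mathcal E$ | $\sup_t\lvert y(t)\rvert_*$ | $K^{-\vartheta/2}[y]_{a,-s-\vartheta}$ |
| fluxes $\mathcal F$ | $\lVert y\rVert_{-s-\vartheta,\ell}$ | $K^{\vartheta/2}[y]_{-a,-s}$ |
| inputs $\mathcal W$ | $\lVert y\rVert_{s+1,\ell}$ | $K^{\vartheta/2}[y]_{-a,s+1}$ |

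Constants $C,c$ never depend on $n$ or $\gamma$. We use two standard facts. First, Bony's decomposition [1] in the variable $Kx$ gives

$$
\|yw\|_{-\sigma,\ell_0}\le C\|y\|_{-\sigma,\ell_1}\|w\|_{\sigma',\ell_2}\qquad(0<\sigma<\sigma',\ \ell_0^{-1}=\ell_1^{-1}+\ell_2^{-1}). \tag{9}
$$

Second, suppose that an operator $\mathsf A$ and its commutator $[\partial_t,\mathsf A]$ are bounded between two norms $\|\cdot\|_{\sigma,2\ell}$. Moving one time derivative across $\mathsf A$ gives $\|\mathsf T_i\mathsf A\mathsf T_{i'}\|\le C2^{-|i-i'|}$. So $\mathsf A$ is bounded between the corresponding norms $[\cdot]_{\pm a,\sigma}$. In particular, multiplication by a smooth function of $\rho$ is bounded on all six spaces.

### A.2. The fast flow and the response of the input

Write $A_t=A_{\rho(t)}$.

**Lemma A.1.** *For every $\sigma\in\mathbb R$, uniformly in $t$ and $\operatorname{Re}z\ge0$,*

$$
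\|\zeta\|_{H^{\sigma+2-m}}\le C\|(z+A_t)\zeta\|_{H^\sigma}. \tag{10}
$$

*The operator $A_t$ is invertible on smooth mean-zero functions. For smooth mean-zero $\omega$ and every $N$,*
$$\|e^{-t'A_t^*}\omega\|_{C^N}\le C_{\omega,N}(1+t')^{-3}\qquad(t'\ge0).$$

*Proof.* The usual commutator estimate gives, for every $N$,

$$
\big\|\Delta_jA_t\zeta-\kappa(\rho)\Theta(D)\zeta_j\big\|_{\ell'}\le C_N\sum_{j'}2^{-N|j-j'|}2^{(1-m)j'}\|\zeta_{j'}\|_{\ell'}. \tag{11}
$$

By (S1), the multiplier $(z+\Theta(k)\kappa(r))^{-1}$, localized to $|k|\simeq2^j$, has a kernel bounded by $C2^{(m-2)j}\phi_j$. To estimate $\zeta_j(x)$, use this kernel with $r=\rho(t,x)$. The freezing error carries a factor $|x-y|$, which gains $2^{-j}$. Therefore

$$
\|\zeta_j\|_2\le C2^{(m-2)j}\|\Delta_j(z+A_t)\zeta\|_2+C2^{-j}\sum_{j'}2^{-N|j-j'|}\|\zeta_{j'}\|_2 .
$$

This gives (10) with the additional term $C\|\zeta\|_{H^{\sigma+1-m}}$. It also shows that distributional null vectors of $z+A_t$ are smooth.

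Suppose that (10) fails along a sequence $(z_n,t_n,\zeta_n)$ normalized in $H^{\sigma+2-m}$. Since $A_t$ is bounded on $H^\sigma$, the $z_n$ are bounded. By Rellich's theorem, a subsequence of $\zeta_n$ has a nonzero weak limit. This limit contradicts (S2).

For $z\neq0$, the operator $z+A_t$ is invertible on $H^\sigma$ by the Fredholm alternative. Letting $z\downarrow0$ in (10) shows that $A_t$ is onto. Moreover $(z+A_t)^{-4}$ maps $H^\sigma$ to $H^{\sigma-4(m-2)}$ with norm at most $C(1+|z|)^{-4}$. The formula

$$
t'^3e^{-t'A_t}=\frac{3!}{2\pi\mathrm i}\int_{\operatorname{Re}z=1/t'}e^{zt'}(z+A_t)^{-4}\,dz
$$

and duality give the decay. ∎

For $\Lambda\ge1$, let $Y$ be the causal solution of

$$
(\partial_t-\Delta+\Lambda)Y+\nabla\cdot(\rho\,\mathsf BY)=-\nabla\cdot F,
$$

and put $SF=\mathsf BY$.

**Lemma A.2.** *For $\sigma\in\mathbb R$, $1<\ell'<\infty$ and large $\gamma$,*
$$\|SF\|_{\sigma+m,\ell'}\le C\|F\|_{\sigma,\ell'},$$
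*with $C$ independent of $\Lambda$. Consequently $S$ is uniformly bounded from $\mathcal F_0$ to $\mathcal W_0$ and from $\mathcal F_1$ to $\mathcal W_1$.*

*Proof.* By approximation, take $F$ smooth and compactly supported. All estimates below are causal. We may therefore work on $t\le t_1$, where the norms are finite, and then let $t_1\to\infty$.

Put $\zeta=gY$ and $\psi=\gamma|D|^{1-m}\zeta$. Since $\mathsf BY$ is a multiplier of order zero applied to $\psi$, it suffices to bound $\psi$. We have

$$
(\partial_t-\Delta+\Lambda+\gamma A_t)\zeta=-g\nabla\cdot F. \tag{12}
$$

*High frequencies.* By (S1) and scaling, the multiplier $e^{-t(|k|^2+\gamma\Theta(k)\kappa(r))}$, localized to $|k|\simeq2^j$, has a kernel bounded by $Ce^{-c\nu_jt}\phi_j$. Each spatial derivative costs $2^j$, and derivatives in $r$ preserve the bound.

Apply $\Delta_j$ to (12), and use Duhamel's formula with $r=\rho(t,x)$ to compute $\psi_j(t,x)$. The commutator is controlled by (11). The freezing error carries a factor $|t-t'|+|x-y|$, and again gains $2^{-j}$. We obtain

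$$
|\psi_j|\le C\chi_j(\mathcal MF_j+\mathcal Q_j),\qquad\|\mathcal Q_j\|_{\ell'}\le C_N2^{-j}\sum_{j'}2^{-N|j-j'|}\|\psi_{j'}\|_{\ell'},
$$

where $\mathcal M$ is the composition of the maximal operators in $t$ and $x$.

For the blocks $2^j\le K$, we use the Littlewood–Paley square function and the Fefferman–Stein inequality [7], which says that $\mathcal M$ is bounded on $L^{\ell'}(\ell^2)$. This gives

$$
\|\psi\|_{\sigma+m,\ell'}\le C\|F\|_{\sigma,\ell'}+C\sum_j2^{-j}\langle z_j\rangle^\sigma\|\psi_j\|_{\ell'}.
$$

For a large $j_0$ independent of $\gamma$, the terms with $j>j_0$ are absorbed by the left side.

*Low frequencies.* Finitely many Fourier modes $\omega$ remain. Fix $t$, and test (12) against $\omega_{t'}=e^{-(t-t')(\Lambda+\gamma A_t^*)}\omega$. Then

$$
\gamma\langle\zeta(t),\omega\rangle=\int_{-\infty}^t\Big(\langle\gamma\zeta,\Delta\omega_{t'}\rangle+\gamma\big\langle gF+[\kappa(\rho(t'))-\kappa(\rho(t))]\mathsf BY,\nabla\omega_{t'}\big\rangle\Big)dt'.
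$$

By Lemma A.1, every $C^N$ norm of $\omega_{t'}$ is $O((1+\gamma(t-t'))^{-3})$. The difference in square brackets is $O(t-t')$. Young's inequality in time therefore bounds the $L^{\ell'}$ norm of the left side by
$$C\|F\|_{\sigma,\ell'}+C\gamma^{-1}\|\psi\|_{\sigma+m,\ell'}.$$
The last term is absorbed for large $\gamma$.

Finally, differentiating the equation in time gives $[\partial_t,S]F=S(\partial_t\rho\,SF)$. The last assertion follows from Section A.1, since $m-s-\vartheta\ge s+1$. ∎

### A.3. The heat operator and products

Let $\mathcal H=-(\partial_t-\Delta+\Lambda)^{-1}\nabla\cdot$. Decompose a product in time as $yw=y\prec w+y\succeq w$, where

$$
y\prec w=\sum_{i'\le i-3}\mathsf T_{i'}y\,\mathsf T_iw .
$$

**Lemma A.3.** *With $C$ independent of $\Lambda\ge1$,*

$$
\begin{aligned}
\|\mathcal H(F_0+F_1)\|_{\mathcal E_0}&\le C\Lambda^{-\epsilon}\|F_0\|_{\mathcal F_0}+CK^{-\vartheta/2}\|F_1\|_{\mathcal F_1},\\
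\|\mathcal H(F_0+F_1)\|_{\mathcal E_1}&\le CK^{-\vartheta/2}\|F_0\|_{\mathcal F_0}+C\|F_1\|_{\mathcal F_1}.
\end{aligned}\tag{13}
$$

*The same bounds hold for $(\partial_t-\Delta+\Lambda)^{-1}$. Moreover,*

$$
\begin{aligned}
\|yw\|_{\mathcal F_0}&\le C\|y\|_{\mathcal E_0}\|w\|_{\mathcal W_0},\\
\|y\prec w\|_{\mathcal F_1}&\le C\|y\|_{\mathcal E_0}\|w\|_{\mathcal W_1},\\
\|y\succeq w\|_{\mathcal F_0}&\le C\|y\|_{\mathcal E_1}\|w\|_{\mathcal W_1}.
\end{aligned}\tag{14}
$$

*Proof.* On the block $\mathsf T_i\Delta_j$, both operators have norm at most $CH_{ij}$, where $H_{ij}=2^j/(2^i+4^j+\Lambda)$. Use Bernstein's inequality in time and space, together with $\langle z_j\rangle\le C2^j$. The four bounds in (13) then reduce, in order, to

$$
2^{(\epsilon+\vartheta)j}\sum_i2^{(i+jd)/\ell}H_{ij}\le C\Lambda^{-\epsilon},\qquad
2^{\epsilon j+ai+(i+jd)/2\ell}H_{ij}\le C,
$$

$$
\sum_{i,j}2^{ai+(i+jd)/2\ell}H_{ij}\le C,\qquad
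\sum_j\langle z_j\rangle^{-\vartheta}H_{ij}\le CK^\vartheta2^{-2ai}.
$$

The first three follow from $(d+2)/\ell=\epsilon$. The fourth follows from $\langle z_j\rangle^{-\vartheta}\le K^\vartheta2^{-\vartheta j}$ and $1+\vartheta=4a$.

The first two bounds in (14) follow from (9) and $\|y\|_{-s,\infty}\le C\|y\|_{\mathcal E_0}$. For the third, use (9) and

$$
\Big\|\sum_{i'\le i+2}\mathsf T_{i'}w\Big\|_{s+1,2\ell}\le C2^{ai}[w]_{-a,s+1}.
$$

∎

## Appendix B. Analysis of the fluctuations

Conditioning on the initial data, we assume that they are deterministic and satisfy (6). Fix $\Lambda\ge1$ and $\delta>0$ with $\delta e^{\Lambda T}\le1$, and define

$$
\tau=T\wedge\inf\{t:\ |\mu^n(t)-\rho(t)|_*\ge\delta e^{\Lambda t}\}.
$$

This norm is continuous in $t$, because $\mu^n$ is a finite measure and $s-\epsilon>d$. It tends to zero at $t=0$. Testing against a bump function shows that, before $\tau$, every ball of radius $1/K$ has $\mu^n_p$-mass at most $CK^{-d}$.

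Let $dM_p=1_{t\le\tau}\frac{\sqrt2}n\sum_i\delta_{x^{p,i}}\,dB^{p,i}$. By Itô's formula, on $[0,\tau]$,

$$
(\partial_t-\Delta)\mu^n=-\nabla\cdot\big(\mu^n(f+U^n)+\dot M\big). \tag{15}
$$

Put $\theta_j=K^{-1/2}\max(z_j^{d/2},z_j^d)$. The mass bound and $K^{d+1}\le Cn$ give
$$n^{-1}\int\phi_j(x-y)^2\,\mu^n_p(dy)\le C\theta_j^2.$$
Let $G$ be a deterministic kernel with $|G(t,x)|\le\mathsf k(t)\phi_j(x)$. The Burkholder–Davis–Gundy inequality, followed by Young's inequality in time, gives

$$
\Big\|\iint G(t-t',x-y)\,dM_{t'}(y)\Big\|_{L^{\ell'}(\Omega\times\mathbb R\times\mathbb T^d)}\le C\theta_j\|\mathsf k\|_{L^2},\qquad2\le\ell'<\infty. \tag{16}
$$

In this appendix, $C$ is independent of $\Lambda$ and $\delta$.

**Lemma B.1.** *There are fields $\bar X,\bar W,R$, with $\bar W=R=0$ for $t<0$, such that:*

1. *$\bar X(0)=\mu^n(0)-\rho(0)$, and $\mathsf B\bar X=u+\bar W$ on $[0,T]$;*
2. *$(\partial_t-\Delta)\bar X+\nabla\cdot(\rho\bar W)=\nabla\cdot(R-\dot M)$ for $t>0$;*
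3. *$\mathbb E\big(\|\bar X\|_{\mathcal E_1}+\|\bar W\|_{\mathcal W_1}\big)\le C$;*
4. *$\|\bar X\|_{\mathcal E_0}+\|R\|_{\mathcal F_0+\mathcal F_1}\to0$ in probability.*

*Proof.* **Frozen coefficients.** For $r$ near the range of $\rho$, define

$$
\hat X^r(t,k)=-\int_0^te^{-(t-t')|k|^2\mathcal A_r(k/K)}\,\mathrm ik\cdot d\hat M_{t'}(k),
$$

and $X^r=0$ for $t<0$. Put $W^r=\gamma\beta(D)gX^r$ and $\Psi^r=\gamma|D|^{1-m}gX^r$. Then
$$(\partial_t-\Delta)X^r+r\,\nabla\cdot W^r=-\nabla\cdot\dot M.$$

By (3) and the kernel bound in Lemma A.2, the kernel of $X^r_j$ is at most $C2^je^{-c4^jt}\phi_j$. Its time derivative is at most $\phi_j$ times a measure in $t$ of mass $C2^j$. The kernels of $W_j^r$ and $\Psi^r_j$ are at most $C\chi_j\nu_je^{-c\nu_jt}\phi_j$. Thus (16) gives

$$
\mathbb E\|\mathsf T_iX_j^r\|_{2\ell}\le C\theta_j\min(1,2^{j-i/2}),\qquad
\mathbb E\|\mathsf T_i\Psi_j^r\|_{2\ell}\le C\theta_j\chi_j\min(2^{i/2},\nu_j^{1/2}).
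$$

Summing over $i$, the mean of $\|X^r_j\|_{\mathcal E_1}$ is at most $CK^{-\vartheta/2}\theta_j4^{aj}\langle z_j\rangle^{-s-\vartheta}$. The mean of $\|\Psi^r_j\|_{\mathcal W_1}$ is at most $CK^{\vartheta/2}\theta_j\chi_j\nu_j^\epsilon\langle z_j\rangle^{s+1}$. The powers of $K$ cancel in both expressions, and our choice of $\epsilon$ gives

$$
\mathbb E\big(\|X^r_j\|_{\mathcal E_1}+\|\Psi^r_j\|_{\mathcal W_1}+\|W^r_j\|_{\mathcal W_1}\big)\le C\min(z_j,z_j^{-1})^c. \tag{17}
$$

Bernstein's inequality gives $\mathbb E\|X^r\|_{\mathcal E_0}\le CK^{2\epsilon-1/2}$, and (16) gives $\mathbb E\|X^r\|_{\mathcal F_0}\le CK^{-1/2}$.

**Variable coefficients.** The kernel bounds hold for all derivatives in $r$. Cut off in $r$ and expand in Fourier series, $X^r=\sum_\alpha e^{\mathrm i\alpha\cdot r}X_\alpha$, and likewise for $W^r$ and $\Psi^r$. The coefficients satisfy the preceding estimates with constants decreasing rapidly in $\alpha$. With $\varphi_\alpha=e^{\mathrm i\alpha\cdot\rho}$, put

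$$
\tilde X=\sum_\alpha\varphi_\alpha X_\alpha,\qquad\tilde W=\sum_\alpha\varphi_\alpha W_\alpha,\qquad X=\tilde X-\int\tilde X\,dx .
$$

The difference $\mathsf BX-\tilde W$ is a sum of pseudodifferential operators of order $-1$ applied to the $\Psi_\alpha$. These operators are independent of $n$ and Lipschitz in time. They gain $2^{-j}$ on block $j$. Since $\sum_j2^{-j}\min(z_j,z_j^{-1})^c\to0$, the difference tends to zero in $\mathcal W_1$. The subtracted mean tends to zero in $\mathcal E_1$ for the same reason, and it also tends to zero in $\mathcal E_0$.

By Leibniz's rule,

$$
(\partial_t-\Delta)\tilde X+\nabla\cdot(\rho\tilde W+\dot M)=\sum_\alpha\Big[(\partial_t+\Delta)\varphi_\alpha\,X_\alpha-2\nabla\cdot(X_\alpha\nabla\varphi_\alpha)+\nabla(\rho\varphi_\alpha)\cdot W_\alpha\Big].
$$

Write the mean-free part of the right side as a divergence, using $\nabla\Delta^{-1}$. The resulting fluxes that involve $X_\alpha$ tend to zero in $\mathcal F_0$. Those involving $W_\alpha$ are of order $-1$ and tend to zero in $\mathcal F_1$.

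**Initial data.** Put

$$
X^{\rm in}(t)=\sum_je^{-\nu_j|t|}\Delta_j\big(\mu^n(0)-\rho(0)-\pi(0)/\gamma\big).
$$

The blocks at $t=0$ are bounded by $C\iota_j$, where $\iota_j=K^{-2/3}\min(z_j^{m/2},z_j^d)$. For $\nu\ge1$,

$$
\sum_i2^{ai}\|\mathsf T_ie^{-\nu|t|}\|_{2\ell}\le C\nu^a,\qquad\sum_i2^{-ai}\|\mathsf T_i(1_{t>0}\,\nu e^{-\nu t})\|_{2\ell}\le C\nu^{1-a}.
$$

Hence $\|X^{\rm in}\|_{\mathcal E_0}+\|X^{\rm in}\|_{\mathcal E_1}\le CK^{-1/6}$. Also,

$$
\begin{aligned}
&\|1_{t>0}\mathsf BX^{\rm in}\|_{\mathcal W_1}+\|1_{t>0}\nabla\Delta^{-1}(\partial_t-\Delta)X^{\rm in}\|_{\mathcal F_1}\\
&\qquad\le CK^{\vartheta/2}\sum_j\nu_j^{1-a}2^{-j}\langle z_j\rangle^{-s}\iota_j\le CK^{(m-2)\epsilon-1/6}\to0 .
\end{aligned}
$$

Now set
$$\bar X=X+X^{\rm in}+\pi/\gamma,\qquad\bar W=\mathsf BX+1_{t>0}\mathsf BX^{\rm in}.$$
The term $\pi/\gamma$ contributes $O(1/\gamma)$ to $R$ in $\mathcal F_0$. All four properties follow. ∎

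**Lemma B.2.** *We have*
$$\bar X\bar W=1_{[0,\tau]}\lambda J(\rho)+Q'+Q'',$$
*where $|Q'|\le C\delta e^{\Lambda t}1_{[0,T]}$, and $Q''\to0$ in $\mathcal F_0+\mathcal F_1$ in probability.*

*Proof.* **Truncation.** Let $\varpi_L$ be a standard smooth radial cutoff, equal to $1$ for $1/L\le|\xi|\le L$ and supported in $1/(2L)\le|\xi|\le2L$. Define $X^\flat$ and $W^\flat$ by applying $\varpi_L(D/K)$ to $X^r$ and $W^r$, and then setting $r=\rho(t,x)$.

By (17), the norms of $\bar X-X^\flat$ in $\mathcal E_1$ and of $\bar W-W^\flat$ in $\mathcal W_1$ have mean at most $CL^{-c}+o(1)$. The $\mathcal E_0$ norms of $\bar X$ and $X^\flat$ tend to zero. By (14), $\bar X\bar W-X^\flat W^\flat$ therefore tends to zero in $\mathcal F_0+\mathcal F_1$, in probability, as $n\to\infty$ and then $L\to\infty$.

Fix $L$ and $(t,x)$. The variables $X^\flat(t,x)$ and $W^\flat(t,x)$ are stochastic integrals. Their deterministic kernels are bounded respectively by $C_LK$ and $C_LK^2$ times
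$$e^{-c_LK^2(t-t')}K^d(1+K|x-y|)^{-d-2}.$$
Write $X^\flat W^\flat=\mathcal C+\mathcal N$, where $\mathcal C$ is the covariation of the two integrals.

**The martingale part.** By the Burkholder–Davis–Gundy inequality, every moment of $\mathcal N(t,x)$ is bounded, with a factor $e^{-c_LK^2(t-T)_+}$. The conditional expectation of $\mathcal N(t,x)$ at a time $t'<t$ is the same expression with the integrals stopped at $t'$. Its $L^2(\Omega)$ norm is at most $C_Le^{-c_LK^2(t-t')}$.

Thus $\mathcal N$ decorrelates on the time scale $K^{-2}$. Put $\mathcal N_0=\sum_{2^i\le K}\mathsf T_i\mathcal N$. The covariance bound gives $\mathbb E\|\mathcal N_0\|_2^2\le C_L/K$. Interpolating with a higher moment shows that $\mathcal N_0\to0$ in $L^\ell$, hence in $\mathcal F_0$. For the rest,

$$
\|\mathcal N-\mathcal N_0\|_{\mathcal F_1}\le CK^{\vartheta/2-a}\|\mathcal N\|_{2\ell}=CK^{-\epsilon}\|\mathcal N\|_{2\ell}\to0 .
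$$

**The covariation.** The term $\mathcal C$ is $2/n$ times the integral of the product of the two kernels against $\mu^n_q(t',dy)\,dt'$, summed over $q$. It is bounded by $C_L$, and decays like $e^{-c_LK^2(t-\tau)}$ after $\tau$. Times outside $[1/K,\tau]$ therefore contribute $o(1)$ in $L^\ell$.

The product of the kernels has spatial frequencies at most $C_LK$. We may thus replace $\mu^n$ by $\rho+\eta$, where $\eta$ is a smooth truncation of $\mu^n-\rho$ at frequency $C_LK$. By the definition of $\tau$,

$$
\|\eta(t')\|_{C^\epsilon}\le C_L,\qquad\|\eta(t')\|_\infty\le C\delta e^{\Lambda t'}+C_LK^{-\epsilon}.
$$

Up to an error $O_L(K^{-\epsilon})$, we may then replace $(\rho+\eta)(t',y)$ by $\rho(t,x)+\eta(t',x)$, and integrate in $y$ by Parseval's identity.

For $1/K\le t\le\tau$, the contribution of $\rho(t,x)$ to component $p$ is

$$
\frac Kn\sum_{k\ne0}\big(\varpi_L^2\,\beta\,(g\Sigma_{\rho(t,x)})_{pp}\big)(k/K)+o(1).
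$$

This is a Riemann sum. It converges uniformly to $\lambda J_p(\rho(t,x))$ as $n\to\infty$ and then $L\to\infty$.

By the bounds following (3), the contribution of $\eta$ is at most

$$
C\delta e^{\Lambda t}\,\frac Kn\sum_{k\neq0}|k/K|^{1-m}\min(1,|k/K|^m)+o(1)\le C\delta e^{\Lambda t}+o(1),
$$

with $C$ independent of $L$. Letting $L=L(n)$ diverge slowly completes the proof. ∎

## Appendix C. The large coupling limit

### C.1. Convergence of densities and inputs

**The equation for the remainder.** On $[0,\tau]$, write $\mu^n=\rho+\bar X+e^{\Lambda t}Y$. Then $Y(0)=0$ and
$$U^n=u+\bar W+e^{\Lambda t}\mathsf BY.$$
Let $\mathsf e(t)$ be smooth, compactly supported, and equal to $e^{\Lambda t}$ on $[0,T]$. Put $Z=\bar X+\mathsf eY$. Equations (4) and (15) and Lemma B.1 give, on $[0,\tau]$,

$$
(\partial_t-\Delta+\Lambda)Y+\nabla\cdot(\rho\,\mathsf BY)=-\nabla\cdot\big[G+Y(v+\bar W)+Z\,\mathsf BY\big], \tag{18}
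$$

where
$$G=e^{-\Lambda t}\big(R+1_{t>0}\bar Xv+\bar X\bar W-1_{[0,\tau]}\lambda J(\rho)\big).$$
By Lemmas B.1 and B.2, $G=G_0+G_1$, with $\|G_0\|_{\mathcal F_0}\le C\delta+o(1)$ and $\|G_1\|_{\mathcal F_1}=o(1)$ in probability.

Choose $A\ge1$ so that $\|\bar X\|_{\mathcal E_1}+\|\bar W\|_{\mathcal W_1}\le A$ outside an event of prescribed small probability. By Lemma B.1, $A$ does not depend on $\Lambda$ or $\delta$.

**A contraction.** We solve (18) for all times. Consider pairs $(F_0,F_1)\in\mathcal F_0\times\mathcal F_1$ whose sum vanishes for $t<0$. Put

$$
w_0=SF_0,\qquad w_1=SF_1,\qquad Y=\mathcal H(F_0+\rho w_0+F_1+\rho w_1),
$$

so that $\mathsf BY=w_0+w_1$. Define a map by

$$
\begin{aligned}
F_0&\mapsto G_0+Yv+Y\succeq\bar W+Z\succeq w_1+Zw_0,\\
F_1&\mapsto G_1+Y\prec\bar W+Z\prec w_1 .
\end{aligned}
$$

The sum of the two outputs is the bracket in (18), which again vanishes for $t<0$.

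By Lemmas A.2 and A.3, and since $\|\bar X\|_{\mathcal E_0}=o(1)$, the linear part of this map has operator norms bounded by the entries of

$$
\begin{pmatrix}C\Lambda^{-\epsilon}&CA\\ CA\Lambda^{-\epsilon}&0\end{pmatrix}+o(1).
$$

Use the norm $\|F_0\|_{\mathcal F_0}+4CA\|F_1\|_{\mathcal F_1}$. For $\Lambda$ large, depending on $A$, the linear part has norm at most $1/4+o(1)$. The quadratic part has Lipschitz constant at most $C_{\Lambda,A}\delta$ on the ball of radius $4C\delta$.

We choose $\Lambda$ large, then $\delta$ small, then $n$ large. The map is then a $\frac12$-contraction of this ball. By (13), its fixed point satisfies

$$
\|Y\|_{\mathcal E_0}\le C'\Lambda^{-\epsilon}\delta+o(1)\le\delta/2,
$$

provided that $\Lambda$ was chosen large enough.

**Identification.** For fixed $n$, the operator $\mathsf B$ maps $B^{-s}_{\infty,\infty}$ into $B^{s+1}_{\infty,\infty}$. By (9), all fluxes in (18) are then locally Lipschitz functions of $Y\in B^{-s}_{\infty,\infty}$, uniformly on $[0,T]$. The heat operator recovers the divergence with the integrable singularity $(t-t')^{-1/2}$. Gronwall's lemma gives uniqueness, so the fixed point is the actual remainder on $[0,\tau]$.

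Consequently $|\mu^n(t)-\rho(t)|_*<\delta e^{\Lambda t}$ on all of $[0,\tau]$. By continuity, $\tau=T$. Since $\delta$ can be arbitrarily small once $\Lambda$ is fixed,

$$
\sup_{t\le T}|\mu^n(t)-\rho(t)|_*\to0\quad\text{in probability.} \tag{19}
$$

Every Fourier coefficient therefore converges uniformly in time, which proves part 1 of Theorem 5.1.

Finally, $U^n-u=\bar W+e^{\Lambda t}(w_0+w_1)$. The fields $\bar W$ and $w_1$ are bounded in $\mathcal W_1$, whose norm contains the diverging factor $K^{\vartheta/2}$. Also $\|w_0\|_{\mathcal W_0}\le C\delta$. This proves part 2.

### C.2. Convergence of trajectories

Fix a population $p$ and a smooth real function $V(t,x)$. Add to the system the passive component

$$
\mu^n_\bullet(t)=\frac1n\sum_i\exp\Big(\int_0^tV(t',x^{p,i}_{t'})\,dt'\Big)\,\delta_{x^{p,i}_t}.
$$

It satisfies (15) with the drift of population $p$, a martingale $M_\bullet$ carrying the same weights, and the source $V\mu^n_\bullet$. Its candidate limit is the smooth positive solution of

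$$
\partial_t\rho_\bullet+\nabla\cdot\Big(\rho_\bullet\Big(f_p+u_p+\lambda\frac{J_p(\rho)}{\rho_p}\Big)\Big)=\Delta\rho_\bullet+V\rho_\bullet,\qquad\rho_\bullet(0)=\rho_p(0).
$$

Enlarge $g$ by a copy of row $p$ and a zero column, and put $\pi_\bullet=0$. The new $\kappa$ is conjugate to the old one, so stability is unchanged. The preceding proof applies to the enlarged system, with three modifications.

1. The source adds $V(e^{-\Lambda t}1_{t>0}\bar X_\bullet+Y_\bullet)$ to the last component of (18). This term does not affect $\mathsf BY$, because the last column of $g$ vanishes. By Lemma A.3, it is estimated exactly like the fluxes $\bar Xv$ and $Yv$.

2. The quadratic variation of $M_\bullet$ is dominated by a constant times that of $M_p$, so (16) still holds. The covariation of $M_\bullet$ with $M_p$ is governed by $\mu^n_\bullet$, which is included in the definition of $\tau$. Since $W^r$ does not involve $M_\bullet$, no other covariation enters Lemma B.2.

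3. The field $X^r_\bullet-(r_\bullet/r_p)X^r_p$ solves the heat equation driven by $M_\bullet-(r_\bullet/r_p)M_p$. When the measures are replaced by $r$, this martingale has zero covariation with every $M_q$. Lemma B.2 therefore produces the flux $(r_\bullet/r_p)J_p(r)$ in the last component, as required.

Thus (19) holds for $\mu^n_\bullet$. Taking total masses and applying the Feynman–Kac formula gives

$$
\frac1n\sum_i\exp\int_0^TV(t,x^{p,i}_t)\,dt\longrightarrow\mathbb E\exp\int_0^TV(t,\bar x_t)\,dt\quad\text{in probability.}
$$

Identify a path with its occupation measure $dt\,\delta_{x_t}$. This is a topological embedding of $L^1([0,T];\mathbb T^d)$ into a compact space of measures. On that space, the exponentials above span an algebra that contains the constants and separates points. The Stone–Weierstrass theorem gives part 3 and completes the proof of Theorem 5.1. ∎

**Proof of Theorem 5.2.** The mean-field equation is (15) with $M=0$. In that case $X=0$, and $\bar X\bar W\to0$ in $\mathcal F_0+\mathcal F_1$ by (14). Section C.1 applies with $\lambda=0$ and proves part 1.

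Part 2 follows from Theorem 5.1 and Proposition 3.1. Indeed, when $e\cdot\nabla\varrho_0\not\equiv0$, equation (7) shows that $\partial_t\varrho(0)$ is an injective function of $\lambda$. ∎

### C.3. Prepared initial data

**Any coupling with $K^{d+1}=O(n)$.** By Moser's theorem [14], there is a smooth diffeomorphism $\Phi_p$ of $\mathbb T^d$ carrying Lebesgue measure to $\rho_p(0)$. With $N=\lfloor n^{1/d}\rfloor$, take

$$
x_0^{p,i}=\Phi_p\Big(\frac in(1,N,\dots,N^{d-1})\Big),\qquad i=1,\dots,n .
$$

For a smooth function $\varphi$, the quadrature error of these points is the sum of $\widehat{\varphi\circ\Phi_p}(2\pi k)$ over the nonzero $k\in\mathbb Z^d$ such that
$$k_1+k_2N+\dots+k_dN^{d-1}\equiv0\pmod n.$$
These $k$, together with $0$, form a lattice whose nonzero vectors satisfy $|k|_\infty\ge N$.

If $\varphi$ is a translate of the kernel of $\Delta_j$, the Fourier coefficients are $O((1+2^{-j}|k|)^{-m/2})$. The error is then at most
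$$C\min\big((2^j/N)^{m/2},(2^j/N)^d\big).$$
Since $2^j/N\le Cz_jK^{-1/d}$, condition (6) follows.

**Independent samples with $\gamma\le n^{3/4}$.** With probability tending to one, for all $j$,

$$
\|\Delta_j(\mu^n(0)-\rho(0))\|_\infty\le C\log n\,\Big(\big(2^{jd}/n\big)^{1/2}+2^{jd}/n\Big).
$$

For $2^{jd}\le n$, this follows from Bernstein's concentration inequality on a polynomial net. For larger $j$, it holds because each cube of side $n^{-1/d}$ contains $O(\log n)$ points. Since $m>4$, we have $K^{2/3}\gamma^{1/2}\le n^{1/2-c}$. Together with $K^d\le\gamma$, this gives (6).
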